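# Sensitivity analysis of generic parametric weak vector equilibrium problems at every solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional parametric weak vector equilibrium problems with $d$ parameters and $m$ criteria. The bifunction vanishes on the diagonal, and the feasible sets are cut out by a conic inequality from a mapping with compact graph. This mapping and the cones are definable in an o-minimal structure. Let $N=4(d+m)$. For arbitrary data of class $C^{N+1}$ and almost every polynomial perturbation of an explicit degree, we prove that the solution mapping is proto-differentiable at *every* point of its graph. Its contingent derivative is that of the problem obtained by replacing the data with their Taylor polynomials of degree $N$ near at most $d+m$ points. Neither convexity, monotonicity, a constraint qualification nor metric regularity is assumed. With a larger $N$ the result holds for derivatives of any given order, and it also covers efficient solutions. An example shows that the Taylor degree must grow linearly with $d$.

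*Keywords:* Parametric weak vector equilibrium problem; Contingent derivative; Proto-differentiability; Finite determinacy; Generic property

## 1. Introduction

This paper is concerned with the derivatives of the solution mapping of the parametric weak vector equilibrium problem (PWVEP),
$$S(p):=\{x\in K(p)\mid f(x,y,p)\notin-\operatorname{int}C,\ \forall y\in K(p)\},$$
where
$$K(p):=\{x\in K_0(p)\mid g(x,p)\in -C'\}.$$
Here $X,\Lambda,Z,Z'$ are Euclidean spaces, $f:X\times X\times\Lambda\to Z$, $g:X\times\Lambda\to Z'$ and $K_0:\Lambda\rightrightarrows X$. We put $n:=\dim X$, $d:=\dim\Lambda$ and $m:=\dim Z\ge1$. The following assumption is in force throughout.

**(H)** $f(x,x,p)=0$ for all $x,p$. The cones $C\subset Z$ and $C'\subset Z'$ are closed and convex with nonempty interiors, $C$ is pointed, and $\operatorname{gph}K_0$ is compact. The sets $C$, $C'$ and $\operatorname{gph}K_0$ are definable in one o-minimal structure (for instance, they are semialgebraic).

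The choice $Z'=\{0\}$ gives $K=K_0$, and $f(x,y,p)=\varphi(y,p)-\varphi(x,p)$ gives vector optimization. The maps $f$ and $g$ need not be definable.

Contingent derivatives were used in vector optimization by Tanino [18]. Rockafellar [17] introduced proto-differentiability, and Levy [15] studied it for implicit multifunctions. For the PWVEP, Li and Li [16] obtained the formula
$$DS(\hat p,\hat x)(u)=\{v\in DK(\hat p,\hat x)(u)\mid \nabla f(\hat x,\bar y,\hat p)(v,v',u)\notin-\operatorname{int}C,\ \forall \bar y,\ \forall v'\in DK(\hat p,\bar y)(u)\},\tag{1}$$
where $\bar y$ runs through the zeros of $f(\hat x,\cdot,\hat p)$ in $K(\hat p)$. Their hypotheses include Robinson metric regularity with respect to a gap function. Error bounds are also assumed in the recent formulas of Bao and Cao [2] and Han [10]. The scalar theory [3] rests on constraint qualifications and second-order conditions.

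Such hypotheses cannot be arranged at all solutions by perturbing the data. Jumps and degenerate solutions occur stably in parametric families. Both Robinson metric regularity and (1) fail on an open set of problems (Example 3.1).

Earlier generic results leave these points largely untreated. Ioffe [12], Daniilidis and Pang [4] and Drusvyatskiy, Ioffe and Lewis [7] proved regularity of tame problems outside a small set of parameters. Jongen, Jonker and Twilt [13] classified the singular critical points of generic scalar programs with one parameter, and de Melo [5] studied the Pareto sets of generic maps. The o-minimality of generic $C^\infty$ functions, announced by Grigoriev [9] and proved by Le Gal [14] in one variable, leads to derivability of the sets they define. It requires infinite smoothness and gives no formula for a derivative. We know of no earlier formula valid at all solutions of a generic nonconvex PWVEP.

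Our aim is to give one. For $\hat x\in S(\hat p)$ define the *active set*
$$\Omega:=\{y\in K(\hat p)\mid f(\hat x,y,\hat p)\in-C\},$$
which contains $\hat x$. For $\bar y\in\Omega$ let $f_{\bar y}$ and $g_{\bar y}$ be the Taylor polynomials of degree $N$ of $f$ at $(\hat x,\bar y,\hat p)$ and of $g$ at $(\bar y,\hat p)$. The *Taylor model* is
$$S_{N,\delta}(p):=\left\{x\in K_0(p)\ \middle|\ \begin{array}{l}g_{\hat x}(x,p)\in-C',\ \text{ and }\ f_{\bar y}(x,y,p)\notin-\operatorname{int}C\ \text{ whenever}\\ \bar y\in\Omega,\ y\in K_0(p),\ \|y-\bar y\|\le\delta,\ g_{\bar y}(y,p)\in-C'\end{array}\right\}.\tag{2}$$
We perturb the data to
$$f(x,y,p)+\psi(y,p)-\psi(x,p),\qquad g(x,p)+\chi(x,p),\tag{3}$$
with polynomial maps $\psi,\chi$. This preserves the class of vector optimization problems.

Let $N=4(d+m)$ and let $f,g$ be of class $C^{N+1}$. Theorem 3.1 states that, for almost every $(\psi,\chi)$ of degree at most $(d+m+1)(N+1)$, the following holds at every solution of the perturbed problem: $\Omega$ has at most $d+m$ points, $S$ is proto-differentiable, and
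$$DS(\hat p,\hat x)=DS_{N,\delta}(\hat p,\hat x)\quad\text{for all small }\delta>0.$$
This degree $N$ does not depend on $n$, on the constraints or on the shape of the cones. We do not claim that the factor 4 is optimal, but no degree below $d-1$ suffices in general (Example 3.2).

In Section 2 we derive an implicit multifunction theorem from Hardt's triviality theorem [11] and Brouwer's fixed point theorem. It takes the place of metric regularity. We also record a variant of parametric transversality.

In Section 3 we enclose a smooth problem between two polynomial problems whose coefficients depend continuously on the candidate solution. This handles the quantifier over $y$, including the points near $y=x$, where $f$ always vanishes. We then show that every four additional Taylor degrees raise the codimension of the exceptional jets by at least one. The idea of gaining codimension degree by degree comes from the determinacy theory of Thom [19] and Tougeron [20]. For approximation of analytic zero sets by Taylor truncation, see [8].

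## 2. Two theorems on definable multifunctions

Closed balls are written $\mathbb B_r(\cdot)$. Upper and lower limits of sets are taken in the sense of Painlevé and Kuratowski.

**Definition 2.1.** (See [1,17].) Let $\kappa\ge1$ and $\mathbf w=(w_1,\dots,w_{\kappa-1})\in(\Lambda\times X)^{\kappa-1}$, and put $\mathbf w(t):=\sum_{i<\kappa}t^iw_i$. For $(\hat p,\hat x)\in\operatorname{gph}S$ consider the sets
$$t^{-\kappa}\big(\operatorname{gph}S-(\hat p,\hat x)-\mathbf w(t)\big),\qquad t>0.$$
Their upper limit as $t\downarrow0$ is the graph of the *contingent derivative of order $\kappa$*, written $D^\kappa S(\hat p,\hat x,\mathbf w)$. We call $S$ *proto-differentiable of order $\kappa$* at $(\hat p,\hat x)$ if the upper and lower limits agree for every $\mathbf w$. For $\kappa=1$ these are the usual contingent derivative $DS(\hat p,\hat x)$ and the usual proto-differentiability.

An o-minimal structure is a class of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals.

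We use $C^1$ cell decomposition, curve selection and the dimension theory of definable sets, all from [6]. We also use Hardt's theorem [6, Chapter 9]. Given a continuous definable map and finitely many definable subsets of its domain, it provides a finite definable partition of the target such that, over each piece, the map has a topological trivialization respecting these subsets.

The first theorem allows the coefficients of a definable inclusion to depend on the unknown in an arbitrary continuous way.

**Theorem 2.1.** *Let $B$ be a definable set and $\Delta:B\times(0,\infty)\rightrightarrows\mathbb R^q$ a mapping with definable graph. Put $L(b):=\limsup_{t\downarrow0}\Delta(b,t)$. There is a finite definable partition of $B$ such that every piece $B'$ and every $\bar b\in B'$ have the following properties.*

(i) *If $b_i\to\bar b$ in $B'$, $t_i\downarrow0$, $v_i\in\Delta(b_i,t_i)$ and $v_i\to w$, then $w\in L(\bar b)$.*

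(ii) *Let $U\subset B'$ be compact and convex with $\bar b\in U$, let $w\in L(\bar b)$ and let $\varepsilon>0$. There is $\eta>0$ such that, for every $t\in(0,\eta)$ and every continuous map $\phi:\mathbb B_\varepsilon(w)\to U\cap\mathbb B_\eta(\bar b)$, the inclusion $v\in\Delta(\phi(v),t)$ has a solution $v\in\mathbb B_\varepsilon(w)$.*

**Proof.** Apply Hardt's theorem to the projection $B\times[0,\infty)\times\mathbb R^q\to B$, with the subsets $\{t=0\}$ and
$$E:=\{(b,t,v)\mid t>0,\ v\in\Delta(b,t)\}.$$
For $\bar b$ in a piece $B'$ we obtain homeomorphisms $H_b$ of $[0,\infty)\times\mathbb R^q$, $b\in B'$, with $H_{\bar b}$ the identity. They preserve $\{t=0\}$ and carry the fibre $E_{\bar b}$ onto $E_b$. Both $H_b$ and $H_b^{-1}$ are jointly continuous in $b$ and their argument.

In (i), the points $H_{b_i}^{-1}(t_i,v_i)$ lie in $E_{\bar b}$ and tend to $(0,w)$. Hence $w\in L(\bar b)$.

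In (ii), curve selection gives a continuous path $c$ with $c(0)=(0,w)$ and $c(\tau)\in E_{\bar b}$ for $\tau>0$. Write $H_b(c(\tau))=(T(b,\tau),V(b,\tau))$, so that $T(b,0)=0$, and put $U_\eta:=U\cap\mathbb B_\eta(\bar b)$. Choose $\eta,\tau_0>0$ such that $V$ maps $U_\eta\times[0,\tau_0]$ into $\mathbb B_\varepsilon(w)$. Since $T(\bar b,\tau_0)>0$, we may decrease $\eta$ so that $T(b,\tau_0)>\eta$ on $U_\eta$.

Let $t$ and $\phi$ be as in the statement, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,\tau_0]$. By Brouwer's theorem the map
$$(b,\tau)\mapsto\big(\phi(V(b,\tau)),\ \Pi(\tau+t-T(b,\tau))\big)$$
has a fixed point $(b,\tau)\in U_\eta\times[0,\tau_0]$. As $T(b,0)<t<T(b,\tau_0)$, the number $\tau$ is neither $0$ nor $\tau_0$. Therefore $T(b,\tau)=t$, and $v:=V(b,\tau)$ belongs to $\Delta(b,t)=\Delta(\phi(v),t)$. □

The second theorem is a form of the usual transversality argument in which only some coordinates are perturbed.

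**Theorem 2.2.** *Let $\mathcal A$ and $P$ be Euclidean spaces, and let $\mathcal B\subset\mathbb R^k\times\mathcal A$ be a definable set whose fibres over $\mathbb R^k$ all have codimension at least $c$ in $\mathcal A$. Let $M$ be a $C^1$ manifold with $\dim M<c$. Let $b:M\to\mathbb R^k$ and $a:M\times P\to\mathcal A$ be $C^1$ maps such that each $a(\beta,\cdot)$ is linear and onto. Then for almost every $\pi\in P$ there is no $\beta\in M$ with $(b(\beta),a(\beta,\pi))\in\mathcal B$.*

**Proof.** We may assume that $\mathcal B$ is a $C^1$ cell, with the coordinates of $\mathcal A$ placed last. At least $c$ of these coordinates are then given on the cell as $C^1$ functions of the preceding ones. So $\mathcal B$ lies locally in the zero set of $c$ functions of class $C^1$ whose differentials with respect to $\mathcal A$ are independent.

After composition with $(b,a)$, these functions have independent differentials with respect to $\pi$. Hence the pairs $(\beta,\pi)$ in question lie in countably many $C^1$ manifolds of dimension $\dim M+\dim P-c<\dim P$. Their projections to $P$ are null sets. □

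## 3. Derivatives of the solution mapping for the generic PWVEP

We first compare a smooth local problem with polynomial ones. Next we identify jets which determine the derivative, and estimate the codimension of the other jets. The main theorem follows by combining these steps.

Fix $\kappa\ge1$, $e\in\operatorname{int}C$ and $e'\in\operatorname{int}C'$. A *configuration* is a tuple $\beta=(\hat p,y_0,\dots,y_s,\mathbf w)$, with distinct points $y_j\in X$ and $\mathbf w$ as in Definition 2.1. We write
$$\hat x:=y_0,\qquad \zeta:=(p-\hat p,x-\hat x),\qquad u_j:=(p-\hat p,y-y_j).$$
A *local datum* at $\beta$ is a family $F=(f_j,g_j)_{j=0}^s$. Here $f_j(x,y,p)\in Z$ is defined near $(\hat x,y_j,\hat p)$, $g_j(y,p)\in Z'$ is defined near $(y_j,\hat p)$, and $f_0(x,x,p)=0$.

**Definition 3.1.** A pair $(j,y)\ne(0,x)$ is a *weak obstruction* to $\zeta$ for $F$ if
$$y\in K_0(p),\qquad g_j(y,p)\in-C',\qquad f_j(x,y,p)\in-C.$$
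It is an *obstruction* if moreover $f_j(x,y,p)\in-\operatorname{int}C$. Its *radius* is $\|y-y_j\|$.

The set $\Gamma^\delta(F)$ consists of those $\zeta$ with $x\in K_0(p)$ and $g_0(x,p)\in-C'$ which have no obstruction of radius at most $\delta$. Its subset $\Gamma_*^\delta(F)$ consists of those which have no weak obstruction of radius at most $\delta$.

For a family $a=(\psi_j,\chi_j)_{j=0}^s$ of polynomial maps $\Lambda\times X\to Z\times Z'$, put
$$F+a:=\big(f_j+\psi_j(u_j)-\psi_0(\zeta),\ g_j+\chi_j(u_j)\big)_{j=0}^s.$$
This is the local form of (3). For an even integer $r\ge4$, let $W_r$ be the space of families $a$ having only terms of degrees $r-2$, $r-1$ and $r$.

**Proposition 3.1.** *Let $r\ge4$ be even, let $F$ be a local datum of class $C^r$, and let $Q$ be the family of its Taylor polynomials of degree $r$. For every $\eta>0$ and all sufficiently small $\delta>0$ there are continuous maps $a^\pm:\mathbb B_\delta(0)\to W_r$ with $\|a^\pm\|\le\eta$ such that the following statements hold for $\|\zeta\|\le\delta$ and for pairs of radius at most $\delta$.*

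(a) *The data $Q+a^-(\zeta)$, $F$ and $Q+a^+(\zeta)$ give the same value to $g_0(x,p)$.*

(b) *An obstruction to $\zeta$ for $Q+a^+(\zeta)$ is one for $F$, and an obstruction for $F$ is one for $Q+a^-(\zeta)$. The same holds for weak obstructions.*

(c) *If $\zeta\ne0$, a weak obstruction to $\zeta$ for $F$ is an obstruction for $Q+a^-(\zeta)$.*

**Proof.** Write $F-Q=(E_j,R_j)_j$ and $u:=u_0$, so that $\|u-\zeta\|=\|y-x\|$. In the polynomials constructed below, $u$ is the variable and $\zeta$ enters the coefficients. The symbol $o$ refers to the limit as $\zeta$ and $u_j$ tend to zero. Fix a small $\tau>0$.

*An auxiliary polynomial.* Put
$$\theta_\zeta(u):=\frac{\|u\|^r}{r}-\frac{\|u\|^{r-2}\langle u,\zeta\rangle}{r-1}.$$
For some $c_r>0$,
$$\theta_\zeta(\zeta)=-\frac{\|\zeta\|^r}{r(r-1)},\qquad \theta_\zeta(u)-\theta_\zeta(\zeta)\ge c_r(\|u\|+\|\zeta\|)^{r-2}\|u-\zeta\|^2.\tag{4}$$
To see the inequality, let $\rho:=\|u\|$, $\sigma:=\|\zeta\|$ and $\alpha:=\rho\sigma-\langle u,\zeta\rangle\ge0$. Then
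$$\theta_\zeta(u)-\theta_\zeta(\zeta)=\int_\sigma^\rho t^{r-2}(t-\sigma)\,dt+\frac{\rho^{r-2}\alpha}{r-1},\qquad \|u-\zeta\|^2=(\rho-\sigma)^2+2\alpha.$$
The integral is at least a positive constant times $(\rho+\sigma)^{r-2}(\rho-\sigma)^2$. This gives (4) when $\rho\ge\sigma/2$. When $\rho<\sigma/2$, use in addition $\|u-\zeta\|\le3(\sigma-\rho)$.

*The map $f_0$.* The remainder $E_0$ vanishes for $y=x$ and has zero $r$-jet at $(\hat x,\hat x,\hat p)$. Put
$$A(\zeta):=\|\zeta\|^{2-r}\nabla_yE_0(x,x,p),\qquad A(0):=0.$$
Then $A$ is continuous and $A(\zeta)=o(\|\zeta\|)$. Taylor's formula in $y$ at the point $x$ gives
$$E_0(x,y,p)=\|\zeta\|^{r-2}A(\zeta)(y-x)+o\big((\|u\|+\|\zeta\|)^{r-2}\big)\|y-x\|^2.\tag{5}$$
We may replace the factor $\|\zeta\|^{r-2}$ in (5) by $\|u\|^{r-2}$, because they differ by at most $r(\|u\|+\|\zeta\|)^{r-3}\|y-x\|$. Define
$$\psi_0^\pm(u):=\|u\|^{r-2}A(\zeta)(y-x)\pm\tau\theta_\zeta(u)e,$$
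where $y-x$ stands for the $X$-component of $u-\zeta$. By (4) and (5), for small $\delta$ and $y\neq x$,
$$\pm\big(\psi_0^\pm(u)-\psi_0^\pm(\zeta)-E_0(x,y,p)\big)\in\operatorname{int}C.\tag{6}$$

*The map $g_0$.* Regard $R_0$ as a function of $u$, and put $R(u):=\|u\|^{2-r}R_0(u)$ and $R(0):=0$. The derivatives of $R$ of order $i\le2$ are $o(\|u\|^{2-i})$. Hence $R$ is of class $C^2$, with zero 2-jet at the origin. Define
$$\chi_0^\pm(u):=\|u\|^{r-2}\big(R(\zeta)+\nabla R(\zeta)(u-\zeta)\pm\tau\|u-\zeta\|^2e'\big).$$
For small $\delta$,
$$\chi_0^\pm(\zeta)=R_0(\zeta),\qquad \pm\big(\chi_0^\pm(u)-R_0(u)\big)\in C'.\tag{7}$$

*The indices $j\ge1$.* Put $(\psi_j^\pm,\chi_j^\pm)(u_j):=\pm\tau\|u_j\|^r(e,e')$. By (4),
$$\psi_j^\pm(u_j)-\psi_0^\pm(\zeta)=\pm\tau\Big(\|u_j\|^r+\frac{\|\zeta\|^r}{r(r-1)}\Big)e.$$
Since $E_j=o(\|u_j\|^r+\|\zeta\|^r)$ and $R_j=o(\|u_j\|^r)$, for small $\delta$ we have
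$$\pm\big(\psi_j^\pm(u_j)-\psi_0^\pm(\zeta)-E_j\big)\in C,\qquad \pm\big(\chi_j^\pm(u_j)-R_j\big)\in C'.\tag{8}$$
The first vector in (8) lies in $\operatorname{int}C$ if $\zeta\ne0$.

The families $a^\pm(\zeta):=(\psi_j^\pm,\chi_j^\pm)_j$ belong to $W_r$ and depend continuously on $\zeta$. Their norms are at most $\eta$ if first $\tau$ and then $\delta$ are taken small. Statements (a)–(c) follow from (6)–(8) and $C+\operatorname{int}C\subset\operatorname{int}C$. □

For fixed $s$, let $J^r$ be the semialgebraic set of *jets* $b=(\beta,Q)$, where $Q$ is a polynomial local datum at $\beta$ of degree at most $r$. We write $b+a:=(\beta,Q+a)$ and $\Gamma^\delta(b):=\Gamma^\delta(Q)$. Define
$$\varrho(b):=\sup\big(\{0\}\cup\{\delta\in(0,1]\mid0\in\Gamma^\delta(b)\}\big),$$
$$\Gamma(b):=\Gamma^{\varrho(b)/2}(b),\qquad \Delta(b,t):=t^{-\kappa}\big(\Gamma(b)-\mathbf w(t)\big).$$
These objects are definable by (H). Take the partition of $J^r$ and the mapping $L$ from Theorem 2.1. Refine the partition so that on each piece $\varrho$ is continuous and is either positive or identically zero.

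**Definition 3.2.** A jet $b\in J^r$ is *regular* if $b+a$ lies in the same piece as $b$ for all sufficiently small $a\in W_r$.

The regular jets form a definable set. The boundary of a definable subset of $W_r$ has smaller dimension than $W_r$. Hence, for every $b\in J^r$,
$$\dim\{a\in W_r\mid b+a\text{ is not regular}\}<\dim W_r.\tag{9}$$

**Proposition 3.2.** *Let $r\ge4$ be even and let $b\in J^r$ be regular. Suppose that $0\in\Gamma^{\delta'}(F')$ for some $\delta'>0$ and some $C^r$ datum $F'$ with jet $b$. Let $F$ be any $C^r$ datum with jet $b$. Then for all small $\delta>0$ the set $\Gamma^\delta(F)$ contains $0$, its germ at $0$ does not depend on $\delta$, and*
$$\limsup_{t\downarrow0}\frac{\Gamma^\delta(F)-\mathbf w(t)}{t^\kappa}\ \subset\ L(b)\ \subset\ \liminf_{t\downarrow0}\frac{(\Gamma_*^\delta(F)\cup\{0\})-\mathbf w(t)}{t^\kappa}.\tag{10}$$

**Proof.** Choose $\eta_0>0$ such that $b+a$ lies in the piece of $b$ whenever $a\in W_r$ and $\|a\|\le2\eta_0$. The set $U:=\{b+a\mid a\in W_r,\ \|a\|\le\eta_0\}$ is compact and convex.

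*Step 1. Independence of the radius.* Apply Proposition 3.1 to $F'$ at $\zeta=0$. It gives a point $b+a^+(0)\in U$ at which $\varrho>0$. So $\varrho$ is positive on the whole piece. Let $\delta_0:=\min_U\varrho/2$.

We claim that, for $b'\in U$, the point $\zeta=0$ has no weak obstruction of radius in $(0,\varrho(b')/2]$. Let $a_*\in W_r$ have components $(\|u_j\|^re,0)$. Such a weak obstruction would be an obstruction for $b'-\tau a_*$ for every $\tau>0$. Then $\varrho(b'-\tau a_*)\le\varrho(b')/2$, which contradicts the continuity of $\varrho$.

A limit of weak obstructions to points $\zeta_i\to0$, with radii bounded away from zero, is a weak obstruction to $0$. The claim and the compactness of $U$ therefore give:

$(*)$ For each $\delta\in(0,\delta_0]$ there is a neighbourhood of $0$ on which $\Gamma^\delta(b')=\Gamma(b')$ for all $b'\in U$.

Now apply Proposition 3.1 to $F$, with $\eta=\eta_0$ and a small radius $\delta_1\le\delta_0$. Comparison with $b+a^-(0)$ shows that $0\in\Gamma^{\delta_1}(F)$, and that $0$ has no weak obstruction for $F$ of radius in $(0,\delta_1]$. By the same limiting argument, the germs at $0$ of $\Gamma^\delta(F)$ and of $\Gamma^\delta_*(F)$ do not depend on $\delta\in(0,\delta_1]$. So we may decrease $\delta$ freely when proving (10).

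*Step 2. The first inclusion.* Let $w$ belong to the upper limit in (10), and let $0<\eta\le\eta_0$. Take $\delta\le\delta_1$ and $a^+$ from Proposition 3.1. There are arbitrarily small $t>0$ and points $v\in\mathbb B_\eta(w)$ such that
$$\zeta:=\mathbf w(t)+t^\kappa v\in\Gamma^\delta(F).$$
By (a) and (b), $\zeta\in\Gamma^\delta(b+a^+(\zeta))$. For small $t$, $(*)$ then gives $v\in\Delta(b+a^+(\zeta),t)$. Letting $\eta\to0$ and using Theorem 2.1(i), we get $w\in L(b)$.

*Step 3. The second inclusion.* Let $w\in L(b)$ and $\varepsilon>0$, and take $\eta$ from Theorem 2.1(ii). Choose $\delta\le\delta_1$ and $a^-$ in Proposition 3.1 so that $b+a^-$ takes its values in $U\cap\mathbb B_\eta(b)$. For every small $t>0$, the map
$$\phi(v):=b+a^-\big(\mathbf w(t)+t^\kappa v\big)$$
is defined and continuous on $\mathbb B_\varepsilon(w)$. Theorem 2.1(ii) yields $v\in\mathbb B_\varepsilon(w)$ such that $\zeta:=\mathbf w(t)+t^\kappa v$ satisfies
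$$\zeta\in\Gamma(b+a^-(\zeta))\subset\Gamma^\delta(b+a^-(\zeta)).$$
By (a) and (c), either $\zeta=0$ or $\zeta\in\Gamma_*^\delta(F)$. As $\varepsilon$ is arbitrary, $w$ belongs to the lower limit in (10). □

The next step is a first-order condition at the active points. It is the reason why $n$ does not enter the degree when $\kappa=1$.

Decompose $\operatorname{gph}K_0$ into finitely many $C^1$ cells, with the coordinates of $\Lambda$ placed first. The nonempty fibres of a cell over $\Lambda$ are $C^1$ manifolds of one fixed dimension. For $y\in K_0(p)$, let $T_{p,y}$ be the tangent space at $y$ of the fibre through $y$.

Also decompose $-C$ and $-C'$ into finitely many definable $C^1$ manifolds, with $\{0\}$ among those of $-C$. For $z\in(-C)\times(-C')$, let $\Sigma(z)$ be the product manifold containing $z$.

An index $j$ is *critical* for a local datum if $y_j\in K_0(\hat p)$, the point $z_j:=(f_j(\hat x,y_j,\hat p),g_j(y_j,\hat p))$ lies in $(-C)\times(-C')$, and
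$$\nabla_y(f_j,g_j)\,T_{\hat p,y_j}+T_{z_j}\Sigma(z_j)\ne Z\times Z'.\tag{11}$$
The derivative is taken at $(\hat x,y_j,\hat p)$. This is a definable condition on the 1-jet.

**Proposition 3.3.** *Let $f,g$ be of class $C^1$, let $\hat x\in S(\hat p)$, and let $y_0=\hat x,y_1,\dots,y_s$ be distinct points of $\Omega$. Then every index is critical for the local datum formed by the germs of $f$ and $g$.*

**Proof.** Only (11) needs proof. If it fails, there are $C^1$ curves $y(t)\in K_0(\hat p)$ and $z(t)\in\Sigma(z_j)$, starting at $y_j$ and $z_j$, such that
$$\big(f(\hat x,y(t),\hat p),\,g(y(t),\hat p)\big)=z(t)-t(e,e')+o(t).$$
For small $t>0$ the right-hand side lies in $(-\operatorname{int}C)\times(-C')$. This contradicts $\hat x\in S(\hat p)$. □

From now on let
$$N:=4\big(d+m+(\kappa-1)(d+n)\big).\tag{12}$$
Let $P$ be the space of polynomial maps $(\psi,\chi):X\times\Lambda\to Z\times Z'$ of degree at most $(d+m+1)(N+1)$.

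**Proposition 3.4.** *Let $f,g$ be of class $C^{N+1}$. For almost every $(\psi,\chi)\in P$, the perturbed data (3) have the following properties.*

(i) *There is no configuration with $s=d+m$ at which all indices are critical.*

(ii) *At every configuration with $s<d+m$ at which all indices are critical, the $r$-jet of the data is regular for some $r\in\{4,8,\dots,N\}$.*

**Proof.** Fix $s\le d+m$ and, for each $j$, the cell of $\operatorname{gph}K_0$ containing $(\hat p,y_j)$. There are finitely many such choices. Let $k_j$ be the dimension of the fibres of the $j$th cell, and put $k:=k_0+\dots+k_s$. The corresponding tuples $(\hat p,y_0,\dots,y_s)$ form a definable set of dimension at most $d+k$. This set is a finite union of $C^1$ manifolds.

Let $\mathcal A$ be the space of families $a=(\psi_j,\chi_j)_j$ of degree at most $N$. Let $b(\beta)\in J^N$ be the jet of $(f,g)$ at $\beta$; it is a $C^1$ function of $\beta$. The perturbation $\pi=(\psi,\chi)$ changes it to $b(\beta)+a(\beta,\pi)$, where $a(\beta,\pi)$ consists of the Taylor polynomials of $\pi$ at the points $(y_j,\hat p)$. By Hermite interpolation, $a(\beta,\cdot):P\to\mathcal A$ is onto. In view of Theorem 2.2, it remains to estimate, for a fixed jet $b$, the codimension of the set of $a\in\mathcal A$ for which $b+a$ is exceptional.

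Fix the manifold $\Sigma(z_j)$, and let $c$ be its codimension in $Z\times Z'$. Condition (11) says that a linear map $\mathbb R^{k_j}\to\mathbb R^c$ is not onto. The set of such maps has codimension at least $k_j-c+1$, and the map can be prescribed freely through the linear terms of $(\psi_j,\chi_j)$.

For $j\ge1$, the value $z_j$ can be prescribed freely through the constant terms of $(\psi_j,\chi_j)$. Its membership in the fixed manifold imposes $c$ further conditions, so criticality of $j$ has codimension at least $k_j+1$. For $j=0$, the $Z$-component of $z_0$ vanishes automatically, and the codimension is at least $k_0+1-m$. Once $\psi_0(0)$ is fixed, these conditions involve separate coefficients. Hence criticality of all indices has codimension at least
$$k+s+1-m,\tag{13}$$
and it involves only the terms of $a$ of degree at most one.

If $s=d+m$, the number (13) exceeds $d+k$. Criticality does not involve $\mathbf w$, so Theorem 2.2 gives (i).

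For (ii), order the coefficients of $a$ by degree. Regularity of the $r$-jet of $b+a$ depends only on the terms of degree at most $r$. Suppose that the terms of degree at most $r-3$ are fixed. By (9), failure of regularity confines the terms of degrees $r-2,r-1,r$ to a set of codimension at least one.

For $r=4,8,\dots,N$ these groups of degrees are disjoint, and none contains the degrees $0$ or $1$. By the fibre dimension formula, criticality of all indices together with failure of regularity for all these $r$ has codimension at least
$$k+s+1-m+\frac N4\ >\ d+k+(\kappa-1)(d+n).$$
The right-hand side bounds the dimension of the set of configurations, including $\mathbf w$. Theorem 2.2 gives (ii). □

Let
$$S_*(p):=\{x\in K(p)\mid f(x,y,p)\notin-C,\ \forall y\in K(p)\setminus\{x\}\}$$
be the set of strict solutions. The efficient solutions, defined by $f(x,y,p)\notin-C\setminus\{0\}$ for all $y\in K(p)$, form a set between $S_*(p)$ and $S(p)$. Propositions 3.2–3.4 now give the main result.

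**Theorem 3.1.** *Assume (H). Let $\kappa\ge1$, let $N$ be given by (12), and let $f$ and $g$ be of class $C^{N+1}$. For Lebesgue almost every $(\psi,\chi)\in P$, the PWVEP with the perturbed data (3) has the following properties at every point $(\hat p,\hat x)\in\operatorname{gph}S$.*

(i) *The active set $\Omega$ has at most $d+m$ points.*

(ii) *$S$ is proto-differentiable of order $\kappa$ at $(\hat p,\hat x)$.*

(iii) *For all sufficiently small $\delta>0$ and every $\mathbf w$,*
$$D^\kappa S(\hat p,\hat x,\mathbf w)=D^\kappa S_{N,\delta}(\hat p,\hat x,\mathbf w),$$
*where $S_{N,\delta}$ is the Taylor model (2) of the perturbed data.*

(iv) *Let $S'$ be any mapping with $S_*\subset S'\subset S$ and $\hat x\in S'(\hat p)$, for example the efficient solution mapping at an efficient solution. Then $S'$ is proto-differentiable of order $\kappa$ at $(\hat p,\hat x)$, with the same derivatives of order $\kappa$ as $S$.*

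**Proof.** Take $(\psi,\chi)$ as in Proposition 3.4, and denote the perturbed data again by $f,g$. Statement (i) follows from Propositions 3.3 and 3.4(i).

Write $\Omega=\{y_0,\dots,y_s\}$ with $y_0=\hat x$. Let $F$ be the local datum formed by the germs of $f$ and $g$, and let $F_N$ be the family of their Taylor polynomials of degree $N$.

Fix a small $\delta>0$. The graph of $K$ is compact. Hence, for $(p,x)$ near $(\hat p,\hat x)$, every $y\in K(p)$ with $f(x,y,p)\in-C$ lies within distance $\delta$ of $\Omega$. Consequently, near $\zeta=0$,
$$\Gamma_*^\delta(F)\cup\{0\}\ \subset\ \operatorname{gph}S'-(\hat p,\hat x)\ \subset\ \operatorname{gph}S-(\hat p,\hat x)\ =\ \Gamma^\delta(F).$$
By definition, $\operatorname{gph}S_{N,\delta}-(\hat p,\hat x)=\Gamma^\delta(F_N)$.

Let $\mathbf w$ be given. By Propositions 3.3 and 3.4(ii), the $r$-jet $b$ of $F$ at $(\hat p,y_0,\dots,y_s,\mathbf w)$ is regular for some $r\le N$. It is also the $r$-jet of $F_N$. Apply Proposition 3.2 to $F$ and to $F_N$, taking $F'=F$. By (10), the difference quotients of Definition 2.1 converge to the same set $L(b)$ for each of $S$, $S'$ and $S_{N,\delta}$.

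Finally, the germ of $\Gamma^\delta(F_N)$ is the same for all small $\delta$. So one bound on $\delta$ serves for every $\mathbf w$. □

**Corollary 3.1.** *Assume (H), and let $\kappa$ and $N$ be as in Theorem 3.1.*

(i) *The pairs $(f,g)$ for which the conclusions of Theorem 3.1 hold at every solution, without perturbation, form a residual set in the topology of $C^{N+1}$ convergence on compact sets. This holds among all pairs with $f(x,x,p)=0$, and also among vector optimization problems.*

(ii) *If $K_0$, $C$ and $C'$ are semialgebraic, then for such pairs every derivative $D^\kappa S(\hat p,\hat x,\mathbf w)$ has a semialgebraic graph. It is obtained by quantifier elimination from the Taylor coefficients of order at most $N$ at the active points.*

**Proof.** The jets excluded in Proposition 3.4 form definable sets, which are countable unions of compact sets. The data having a jet in a given compact set form a closed set. So the data with the two properties of Proposition 3.4 form a $G_\delta$ set. It is dense in each of the two classes, because both are preserved by (3). This proves (i). Statement (ii) follows from Theorem 3.1(i), (iii) and the Tarski–Seidenberg theorem. □

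We close with three examples. In each of them $X=Z=\mathbb R$, $C=\mathbb R_+$ and $K=K_0$, and $K(p)$ is empty outside the indicated range of $p$. The first shows that formula (1) is not a generic property.

**Example 3.1.** Let $K(p)=[-2,2]$ for $|p|\le1$. Let $f(x,y,p)=\varphi(y,p)-\varphi(x,p)$, where $\varphi$ is any smooth function sufficiently close in $C^2$ to $(y^2-1)^2+py$.

For $p$ near $0$, the function $\varphi(\cdot,p)$ has two nondegenerate local minimizers $x_\pm(p)$ near $\pm1$. Their values cross at a single parameter $\hat p$, and $x_+(p)$ is a solution exactly when $p\le\hat p$. At $\hat x=x_+(\hat p)$ we therefore have
$$DS(\hat p,\hat x)(u)=\begin{cases}\{x_+'(\hat p)u\}&\text{if }u\le0,\\ \emptyset&\text{if }u>0.\end{cases}$$
Both $\nabla_xf$ and $\nabla_yf$ vanish at the active points, and the right-hand side of (1) is $\mathbb R$ for $u\le0$.

As $p\downarrow\hat p$, the gap at $x_+(p)$ tends to zero, while the distance from $x_+(p)$ to $S(p)$ stays near $2$. Thus the Robinson metric regularity assumed in [16] fails for all these problems.

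The second example shows that no Taylor degree independent of $d$ can work, even for first derivatives.

**Example 3.2.** Let $k\ge2$, $d=k+1$ and $p=(p_0,\dots,p_k)\in[-1,1]^d$. Put
$$K(p):=\{-1\}\cup\{y\ge0\mid y^k\le|p_k|\}.$$
Let $\varphi$ be a smooth function which vanishes near $y=-1$ and equals
$$p_0+p_1y+\dots+p_{k-1}y^{k-1}-y^k$$
for $y\ge0$. Let $f$ be any smooth bifunction which vanishes on the diagonal and is sufficiently close in $C^{k+1}$ to $\varphi(y,p)-\varphi(x,p)$. Put $h(y,p):=f(-1,y,p)$.

By the inverse function theorem there is $\hat p$ near $0$ with $\hat p_k=0$ and $\partial_y^ih(0,\hat p)=0$ for $0\le i<k$. Hence $h(y,\hat p)=-cy^k+o(y^k)$ with $c$ near $1$. The point $\hat x=-1$ is a solution at $\hat p$, and $\Omega=\{-1,0\}$.

Let $\ell:=\nabla_ph(0,\hat p)$, which is close to the functional $u\mapsto u_0$. For $p=\hat p+tu+o(t)$ and $y\in K(p)$ with $y\ge0$, we have uniformly
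$$h(y,p)=t\ell(u)-cy^k+o(t).$$
It follows that
$$\operatorname{gph}DS(\hat p,\hat x)=\{u\mid\ell(u)\ge c|u_k|\}\times\{0\}.$$
For the Taylor model of any degree from $1$ to $k-1$, the same computation gives the larger set $\{u\mid\ell(u)\ge0\}\times\{0\}$. So the degree must be at least $d-1$ on an open set of problems, while Theorem 3.1 gives $4(d+1)$.

The last example shows that the perturbation in Theorem 3.1 cannot be omitted.

**Example 3.3.** Let $K(p)=[0,1]$ for $|p|\le1$. Let $\omega\ge0$ be a $C^\infty$ function whose zero set is $E:=\{0\}\cup\{2^{-i}\mid i\ge1\}$, and put $f(x,y,p):=\omega(p)(y-x)$. Then $S(p)=[0,1]$ for $p\in E$, and $S(p)=\{0\}$ for the other $p\in[-1,1]$.

At $(\hat p,\hat x)=(0,1)$, the direction $(1,0)$ belongs to the upper limit in Definition 2.1 with $\kappa=1$, but not to the lower limit. Hence $S$ is not proto-differentiable there, although the data are of class $C^\infty$.

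## References

[1] J.P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[2] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[3] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[4] A. Daniilidis, C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, J. Lond. Math. Soc. 83 (2011) 637–658.

[5] W. de Melo, On the structure of the Pareto set of generic mappings, Bol. Soc. Brasil. Mat. 7 (1976) 121–126.

[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[7] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[8] M. Ferrarotti, E. Fortuna, L. Wilson, Algebraic approximation of germs of real analytic sets, Proc. Amer. Math. Soc. 138 (2010) 1537–1548.

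[9] A. Grigoriev, On o-minimality of extensions of $\mathbb R$ by restricted generic smooth functions, arXiv preprint, 2005.

[10] Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781, 2026.

[11] R.M. Hardt, Semi-algebraic local-triviality in semi-algebraic mappings, Amer. J. Math. 102 (1980) 291–302.

[12] A.D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007) 882–901.

[13] H.Th. Jongen, P. Jonker, F. Twilt, Critical sets in parametric optimization, Math. Program. 34 (1986) 333–353.

[14] O. Le Gal, A generic condition implying o-minimality for restricted $C^\infty$-functions, Ann. Fac. Sci. Toulouse Math. 19 (2010) 479–492.

[15] A.B. Levy, Implicit multifunction theorems for the sensitivity analysis of variational conditions, Math. Program. 74 (1996) 333–350.

[16] S.J. Li, M.H. Li, Sensitivity analysis of parametric weak vector equilibrium problems, J. Math. Anal. Appl. 380 (2011) 354–362.

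[17] R.T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989) 449–482.

[18] T. Tanino, Sensitivity analysis in multiobjective optimization, J. Optim. Theory Appl. 56 (1988) 479–499.

[19] R. Thom, Local topological properties of differentiable mappings, in: Differential Analysis (Bombay Colloquium), Oxford University Press, London, 1964, pp. 191–202.

[20] J.-C. Tougeron, Idéaux de fonctions différentiables, Springer, Berlin, 1972.
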